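# Discretizing Posted Prices for a Unit-Demand Buyer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that compute or learn item prices often begin by rounding to a grid. By an argument of Nisan, a grid of width $\delta$ costs $O(\sqrt\delta)$ revenue. We show that for a unit-demand buyer with independent values in $[0,1]$, the true worst-case cost is $\Theta(\delta^{2/3})$, whether values or prices are rounded. Against a buyer who optimizes only up to $\delta$, it is exactly $(2^{1/3}+o(1))\delta^{2/3}$. We also determine how many distinct prices are needed to come within $\epsilon$ of the optimal item pricing: $\Theta(\epsilon^{-3/2})$ for independent items, and $\tilde\Theta(\epsilon^{-1/2})$ for i.i.d. items. None of the bounds depends on the number of items.

## 1 Introduction

A seller posts prices $p_1,\dots,p_n$ on $n$ items. A unit-demand buyer with independent values $v_i\in[0,1]$ takes an item maximizing $v_i-p_i$, unless all these utilities are negative. Revenue in this model is sensitive to small errors, because a tiny change in one value can move the buyer from an expensive item to a cheap one.

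The standard remedy, attributed to Nisan [BBHM05, CHK07], multiplies every price by $1-\epsilon$. This absorbs errors of size $\epsilon^2$ at a cost of $O(\epsilon)$. Teng and Wang [TW25] rely on it when learning prices from queries, and therefore query on a grid of width $\epsilon^2$. Their paper contains two further observations: raising a value slightly can lower the optimal revenue, and identically distributed items can require two different prices.

Nisan's argument never uses independence. We ask how fine the grid really has to be for independent items, and how many different prices such items, or identical ones, really need.

### 1.1 Our Results

Call an option, including buying nothing, *$\delta$-acceptable* if its utility is less than $\delta$ below the maximum. The *robust revenue* $\mathsf{Rev}^\delta_D(p)$ is the expected price of the cheapest $\delta$-acceptable option. Let $\mathsf{Rev}^*_D$ be the ordinary optimal item pricing revenue, and define
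$$L(\delta)=\sup_{D}\Big(\mathsf{Rev}^*_D-\sup_p\mathsf{Rev}^\delta_D(p)\Big).$$
Here $D$ ranges over product distributions on $[0,1]^n$, for all $n$.

**Theorem 1.1.** *As $\delta\to0$, we have $L(\delta)=(2^{1/3}+o(1))\,\delta^{2/3}$.*

The same exponent governs rounding when the buyer optimizes exactly. Let $\tilde D$ be obtained from $D$ by rounding values down to multiples of $\delta$.

**Theorem 1.2.** *For every product distribution $D$ on $[0,1]^n$, we have $|\mathsf{Rev}^*_D-\mathsf{Rev}^*_{\tilde D}|=O(\delta^{2/3})$, and some price vector depending only on $\tilde D$ is $O(\delta^{2/3})$-optimal for $D$.*

*Conversely, for every small $\delta$ there is a $D$ with $\mathsf{Rev}^*_{\tilde D}-\mathsf{Rev}^*_D=\Omega(\delta^{2/3})$, such that every price vector loses $\Omega(\delta^{2/3})$ on $D$ or on $\tilde D$.*

Pricing queries at multiples of $\delta$ cannot distinguish $D$ from $\tilde D$. So the coarsest uniform query grid that permits learning to accuracy $\epsilon$ has width $\Theta(\epsilon^{3/2})$.

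**Theorem 1.3.** *For independent values in $[0,1]$, the worst-case loss from using at most $k$ distinct prices is $\Theta(k^{-2/3})$. Equally spaced prices attain this rate.*

**Theorem 1.4.** *For i.i.d. values in $[0,1]$, the worst-case loss from using at most $k$ distinct prices is $\Omega(k^{-2})$ and $O(k^{-2}\log^3k)$.*

To our knowledge, the best previous bounds without further assumptions on the marginals were $O(\sqrt\delta)$ and $O(k^{-1/2})$, even for i.i.d. items.

### 1.2 Technical Overview

**Independent items.** Sort the items by price, cut them into $m$ blocks, and discount the $j$th block by $j\delta$. The discounts cost $O(m\delta)$, and they prevent the buyer from moving to a lower block. A further loss requires two nearly best items in one block. We choose the blocks so that this has probability $O(m^{-2})$ per block. The price ranges of the blocks sum to at most one, so the total loss is $O(m\delta+m^{-2})$. The difficulty is that one partition must work at all utility levels simultaneously. We obtain it from a weight built out of a concave power of the distribution function of the buyer's utility.

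**I.i.d. items.** Give all items in a block the price of one random member. By symmetry, this is equivalent to showing the buyer only the highest-*valued* member, at its original price. That member is never cheaper than the highest-*utility* member, so a loss again requires two items to compete within a block. Optimality of the original prices controls the total effect of these events.

**Lower bounds.** For independent items we use instances in which extracting the full welfare depends on breaking ties correctly at many price levels. For i.i.d. items we perturb the three-point instance of [TW25]. After the perturbation, if a $\mu$ fraction of the items share a high price, then spreading their prices apart gains $\Omega(\mu^3)$.

### 1.3 Discussion on Independence

Theorem 1.1 fails for correlated values. Let $m=\lceil\delta^{-1/2}\rceil$, and let a uniformly random type $i\in[m]$ value each item $j\le i$ at $j/m$ and all others at zero. The prices $j/m$ extract the full welfare.

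For any other prices, let $U_i$ be the maximum utility of type $i$, with $U_0=0$. The robust loss on type $i$ is at least $U_i$. It is also at least $1/m$ unless $U_i\ge U_{i-1}+\delta$. The average loss is therefore $\Omega(\min\{1/m,m\delta\})=\Omega(\sqrt\delta)$.

We leave open the logarithmic gap in Theorem 1.4, and the right exponent for lottery menus with independent values.

### 1.4 Related Work

**Revenue continuity.** Square-root bounds from proportional discounts appear in [BBHM05, CHK07, MP17]. Hart and Nisan [HN25] prove a sharp square-root inequality for the Wasserstein distance, which measures average rather than maximum error. Discounting by payment level appears in [DHN14]. Our contribution to this technique is the placement of the levels and its analysis. Balseiro, Besbes and Castro [BBC24] find fractional exponents in a different problem, the gain from relaxing incentive constraints for a single item.

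**Unit-demand pricing.** Cai and Daskalakis [CD15] discretize values and prices to obtain an additive approximation scheme. Bowers, Garbea, Pountourakis and Taggart [BGPT25] obtain a multiplicative one. They condition on an upper bound for the buyer's utility and observe that, under independence, near-ties within a narrow quantile range are second-order events. We use the same conditioning, but must also handle ties of constant probability.

**Few prices.** For monotone hazard rate values, [CD15] show that $\tilde O(\epsilon^{-2})$ prices give a $1-\epsilon$ fraction of the optimum. They also show that one price suffices for sufficiently many i.i.d. items of this kind. Limits on the number of prices are studied in multi-buyer models in [Hua26, JL26].

### 1.5 Paper Organization

Section 2 fixes notation and derives the upper bounds of Theorems 1.2 and 1.3 from Theorem 1.1. Sections 3 and 4 prove the upper bounds of Theorems 1.1 and 1.4. Appendices A, B and C prove the lower bounds.

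## 2 Preliminaries

### 2.1 Notations

Prices are nonnegative. Option $0$ stands for buying nothing and has value and price zero. Write $u_i=v_i-p_i$ and $U=\max_{i\ge0}u_i$. As in [TW25], ties go to the higher price, and $\mathsf{Rev}_D(p)$ is the expected payment. An item can be withdrawn by pricing it at $2$.

The payment is upper semicontinuous in $p$. Hence optimal prices exist, with or without a limit on the number of distinct prices.

### 2.2 From Robustness to Rounding

Suppose all item utilities change by amounts in $[0,\delta)$, or all change by amounts in $(-\delta,0]$. Then the new choice was $\delta$-acceptable before the change. Writing $\tilde p$ for $p$ rounded down to multiples of $\delta$, we get
$$\mathsf{Rev}_{\tilde D}(p)\ge\mathsf{Rev}^\delta_D(p),\qquad \mathsf{Rev}_D(p)\ge\mathsf{Rev}^\delta_{\tilde D}(p),\qquad \mathsf{Rev}_D(\tilde p)\ge\mathsf{Rev}^\delta_D(p)-\delta .$$

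The first two inequalities give $|\mathsf{Rev}^*_D-\mathsf{Rev}^*_{\tilde D}|\le L(\delta)$. They also show that maximizing $\mathsf{Rev}^\delta_{\tilde D}$ to within $\delta$ loses at most $2L(\delta)+\delta$ on $D$. The third, with $\delta=1/(k-2)$, shows that the $k$ prices $0,\delta,\dots,1+\delta$ lose at most $L(\delta)+\delta$. So Theorem 1.1 implies the upper bounds in Theorems 1.2 and 1.3.

## 3 $\delta^{2/3}$ Upper Bound for Robust Pricing

**Theorem 3.1.** $\limsup_{\delta\to0}L(\delta)/\delta^{2/3}\le2^{1/3}$.

### 3.1 The Discounts and Proof of Theorem 3.1

Fix an integer $\ell\ge1$ and $\alpha\in(0,1/2)$. Put $K=\ell+2$ and $h=(\delta/2)^{1/3}$. Given $D$ and $p$, withdraw the items priced above $1$, and construct new prices $p'$ as follows.

**Step 1: Price levels.** For $0\le j\le N:=\lfloor1/(K\delta)\rfloor$, *level $j$* consists of the options priced in $[jK\delta,(j+1)K\delta)$. Let $z_j$ be their maximum utility, or $-\infty$ if the level is empty. The $z_j$ are independent.

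**Step 2: Utility windows.** Let $W(t)=\Pr[U\le t]$. Choose a coset $T$ of $\ell\delta\mathbb Z$ in $\delta\mathbb Z$ such that
$$\sum_{t\in T}\big(W(t)^\alpha-W(t-\delta)^\alpha\big)\le1/\ell. \tag{1}$$
One exists because the sums over the $\ell$ cosets add up to one. For $t\in T$, put $t^-=t-(\ell+1)\delta$.

**Step 3: Weights.** For $-1\le j\le N$, define
$$A_j(t)=\{z_l\le t\text{ for all }l\le j,\ \ z_l\le t^-\text{ for all }l>j\},\qquad H_j(t)=\Pr[A_j(t)].$$
For $j\ge0$, set
$$\mu_j(t)=H_j(t)^\alpha-H_{j-1}(t)^\alpha,\quad \mu_j=\sum_{t\in T}\mu_j(t),\quad \Phi_j=\sum_{l\le j}\mu_l,\quad m_j=\Phi_j-\frac{\mu_j}2 .$$
Thus level $j$ occupies the interval $[\Phi_{j-1},\Phi_j]$, where $\Phi_{-1}=0$, and $m_j$ is its midpoint. Since $H_N(t)=W(t)$ and $H_{-1}(t)=W(t^-)$, inequality (1) gives $\Phi_N\le1+1/\ell$.

**Step 4: Discounts.** Draw $\omega$ uniformly from $[0,1)$, and let $\tilde\kappa_j=\lfloor m_j/h+\omega\rfloor$. Define
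$$\kappa_0=0,\qquad \kappa_j=\kappa_{j-1}+\min\{K,\ \tilde\kappa_j-\tilde\kappa_{j-1}\}.$$
Lower every price in level $j$ by $\delta\kappa_j$. The sequence $Kj-\kappa_j$ is nondecreasing and starts at zero, so the new prices are nonnegative.

Let $I$ be the level chosen under $p$, and let $J$ be the level of the cheapest $\delta$-acceptable option under $p'$. Probabilities below are over both the values and $\omega$.

**Lemma 3.2.** $\mathbb E[m_I]\le\frac1{1+\alpha}+\frac1\ell$.

**Lemma 3.3.** *For every $j$,*
$$\Pr[J\le j<I]\le\frac{(1+1/\ell)^2}{6\alpha^2}\,h^2+\big((\ell+1)(2K+1)h\big)^{1/\alpha}.$$

These two lemmas, proved in the next subsections, yield the theorem.

*Proof of Theorem 3.1.* Acceptability means that
$$z_J+\delta\kappa_J>z_l+\delta\kappa_l-\delta\qquad\text{for all }l. \tag{2}$$
Taking $l=I$, where $z_I=U$, gives $\kappa_J\ge\kappa_I$. Consequently,
$$J<I\quad\Longrightarrow\quad\kappa_J=\kappa_I,\quad\tilde\kappa_J=\tilde\kappa_I,\quad z_J>U-\delta. \tag{3}$$

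The old payment is below $K\delta(I+1)$. The new one is at least
$$\delta(KJ-\kappa_J)\ge\delta(KI-\kappa_I)-K\delta(I-J)^+.$$
Since $\kappa_I\le m_I/h+1$ and $NK\delta\le1$,
$$\mathsf{Rev}_D(p)-\mathbb E_\omega\big[\mathsf{Rev}^\delta_D(p')\big]\le(K+1)\delta+\frac\delta h\,\mathbb E[m_I]+\max_j\Pr[J\le j<I].$$

We have $\delta/h=2h^2$ and $1/\alpha>2$, so the lemmas give
$$\limsup_{\delta\to0}\frac{L(\delta)}{h^2}\le\frac2{1+\alpha}+\frac2\ell+\frac{(1+1/\ell)^2}{6\alpha^2}.$$
As $\ell\to\infty$ and $\alpha\to1/2$, the right side tends to $2$. Finally, $2h^2=2^{1/3}\delta^{2/3}$. ∎

### 3.2 Proof of Lemma 3.2

The events $A_j(t)\cap\{U>t-\ell\delta\}$, for $t\in T$, are disjoint, and each implies $I\le j$. Hence
$$\Pr[I\le j]\ge\sum_{t\in T}\big(H_j(t)-W(t-\ell\delta)\big)^+.$$

The right side is the integral of the increasing function $(y^{1/\alpha})'$ over the possibly empty intervals $\big(W(t-\ell\delta)^\alpha,H_j(t)^\alpha\big]$. These are disjoint subsets of $[0,1]$, because $H_j(t)\le W(t)$. By (1), their total length is at least $\Phi_j-1/\ell$. Therefore
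$$\Pr[I\le j]\ge\big((\Phi_j-1/\ell)^+\big)^{1/\alpha}.$$

Let $Y$ have distribution function $((y-1/\ell)^+)^{1/\alpha}$ on $[0,1+1/\ell]$. Let $I'$ be the first $j$ with $Y\le\Phi_j$, or $N$ if there is none. We have shown that $I'$ stochastically dominates $I$. The density of $Y$ is nondecreasing, so $\mathbb E[Y\mid I'=j]\ge m_j$. Thus
$$\mathbb E[m_I]\le\mathbb E[m_{I'}]\le\mathbb E[Y]=\frac1{1+\alpha}+\frac1\ell.\qquad∎$$

### 3.3 Proof of Lemma 3.3

Let $a$ be the first level with $m_a>\Phi_j-h$, and let $b$ be the last level with $m_b<\Phi_j+Kh$.

Suppose $J\le j<I$. Then $m_J\le\Phi_j\le m_I$, and (3) gives $m_I-m_J<h$. So $a\le J\le j<I\le b$. We may therefore assume that $a$ exists and $a\le j<b$. Then
$$\Phi_b-\Phi_a\le(2m_b-\Phi_j)-m_a\le(2K+1)h. \tag{4}$$

Still assuming $J\le j<I$, take $t\in T$ with $U\in(t-\ell\delta,t]$. Every $l>b$ has $m_l-m_J\ge Kh$, and hence $\kappa_l-\kappa_J\ge K$. By (2), such a level has $z_l<U-(\ell+1)\delta\le t^-$. So $A_b(t)$ occurs. By (3), both $z_J$ and $z_I$ exceed $t^-$. We bound the probability of this outcome separately for two kinds of $t$.

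**Case 1: $H_b(t)^\alpha>(1+1/\ell)H_a(t)^\alpha$.** Here $H_b(t)^\alpha\le(\ell+1)\big(H_b(t)^\alpha-H_a(t)^\alpha\big)$. Summing over these $t$ and using (4),
$$\sum_tH_b(t)\le\Big(\sum_tH_b(t)^\alpha\Big)^{1/\alpha}\le\big((\ell+1)(2K+1)h\big)^{1/\alpha}.$$

**Case 2: $0<H_b(t)^\alpha\le(1+1/\ell)H_a(t)^\alpha$.** Conditioned on the product event $A_b(t)$, the levels remain independent. For $i\le b$, let $r_i=\Pr[z_i>t^-\mid z_i\le t]$. Since $H_{i-1}(t)=(1-r_i)H_i(t)$, we have $\mu_i(t)\ge\alpha r_iH_i(t)^\alpha$. For $a\le i<i'\le b$, this gives
$$\Pr[A_b(t),\ z_i>t^-,\ z_{i'}>t^-]\le H_b(t)^{2\alpha}r_ir_{i'}\le\frac{(1+1/\ell)^2}{\alpha^2}\mu_i(t)\mu_{i'}(t).$$
Moreover, $\sum_t\mu_i(t)\mu_{i'}(t)\le\mu_i\mu_{i'}$.

Independently of the values, $\tilde\kappa_i=\tilde\kappa_{i'}$ holds with probability $(1-(m_{i'}-m_i)/h)^+$. So Case 2 contributes at most $(1+1/\ell)^2\alpha^{-2}$ times
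$$\sum_{i\le j<i'}\mu_i\mu_{i'}\Big(1-\frac{m_{i'}-m_i}h\Big)^+\le\iint_{y<\Phi_j<y'}\Big(1-\frac{y'-y}h\Big)^+dy\,dy'=\frac{h^2}6 .$$
The inequality is Jensen's, applied on each rectangle $[\Phi_{i-1},\Phi_i]\times[\Phi_{i'-1},\Phi_{i'}]$. ∎

## 4 $k^{-2}$ Upper Bound for I.I.D. Items

**Theorem 4.1.** *For i.i.d. values in $[0,1]$ and every sufficiently small $\eta>0$, some pricing with $O(\eta^{-1}\log\eta^{-1})$ distinct prices loses $O(\eta^2\log\eta^{-1})$.*

Taking $\eta=\Theta(k^{-1}\log k)$ gives the upper bound in Theorem 1.4.

Throughout this section, $\epsilon=\eta^2$ and $\Lambda=\ln(1/\epsilon)$. Let $p_1\le\dots\le p_n$ be optimal prices, let $P$ be the resulting payment, and put $\Psi(x)=\mathbb E[(x-P)^+]$. The function $\Psi$ is nondecreasing and $1$-Lipschitz.

### 4.1 Merging Prices: Proof of Theorem 4.1

**Step 1: A cutoff.** Order the *offers* $(u_i,i)$ lexicographically, so that the buyer takes the largest. We choose a cutoff $(\theta_0,i_0)\ge(0,0)$. An item is *live* if its offer exceeds the cutoff, and $q_i$ denotes the probability that item $i$ is live.

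If $\sum_{i\ge1}\Pr[u_i\ge0]\le\Lambda$, use the cutoff $(0,0)$. Otherwise take the largest $\theta_0$ with $\sum_{i\ge1}\Pr[u_i\ge\theta_0]\ge\Lambda$, and then the largest $i_0\in\{0,\dots,n\}$ with $\sum_iq_i\ge\Lambda$. In both cases $\sum_iq_i\le\Lambda+1$, and a non-live item is bought with probability at most $e^{-\Lambda}=\epsilon$.

Discard the items with $q_i<\epsilon/n$. The probability that any of them is live is at most $\epsilon$.

**Step 2: Classes.** The sequence $q_i$ is nonincreasing on each of the two *sides* $i\le i_0$ and $i>i_0$. Partition the remaining items on each side into *classes* according to $\lfloor\log_2q_i\rfloor$. For a class $C$, let
$$q_C=\max_{i\in C}q_i,\qquad \mu_C=\sum_{i\in C}q_i,\qquad p_C=\max_{i\in C}p_i.$$
Call $C$ *plentiful* if $q_C\ge1/(n\epsilon)$. Only $O(\Lambda)$ classes are not plentiful. The plentiful ones may be numerous, and the next lemma, proved in Section 4.2, controls their effect.

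**Lemma 4.2.** $\sum_C\min\{\eta,\mu_C\}\,\Psi(p_C)=O(\eta\Lambda)$.

**Step 3: Blocks.** If $q_C>\eta$, split $C$ into singleton blocks $B$, and set $n_B=1$. Otherwise let $n_C=\lfloor\eta/q_C\rfloor$, and split $C$ into consecutive blocks of size $n_C$ and at most one smaller block. For these blocks, set $n_B=n_C$ if $C$ is plentiful, and $n_B=|B|$ if not.

Independently *open* each block $B$ with probability $|B|/n_B$. For an open block, put $n_B$ items on sale, all at the price of one uniformly random member of $B$. For now, we allow the total number $n'$ of items on sale to exceed $n$.

Except for one block in each non-plentiful class, we have $|B|/n_B\le(4/\eta)\sum_{i\in B}q_i$. So the expected number of prices is $O(\Lambda/\eta)$. Non-plentiful classes use at most $n$ items, so
$$\mathbb E[(n'-n)^+]\le\sum_{C\text{ plentiful}}|C|\le2(\Lambda+1)\epsilon n. \tag{5}$$

**Step 4: A coupling.** Add $n_B-|B|$ independent *phantom* values to the original values in $B$. Select the largest of these $n_B$ values, breaking ties uniformly. If it belongs to a real item, call that item the *survivor* of $B$.

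The selected position is uniform and independent of the maximum value. Hence offering only the survivors, at their original prices, earns the same expected revenue as the random pricing of Step 3.

Regard the cutoff as a dummy offer with price zero. Let $O$ be the best offer among the dummy and the live survivors, and let $P'$ be its price. The random pricing earns at least $\mathbb E[P']$. Define $O_B$ and its price $\pi_B$ in the same way, but omitting block $B$.

**Step 5: The loss.** Suppose the original choice is a live item $i\in B$. Its offer exceeds $O_B$. If $B$ has a survivor $s$, then $v_s\ge v_i$ and $u_s\le u_i$, so $p_s\ge p_i$. Therefore $P'<P$ only if $B$ has no survivor, or its survivor does not beat $O_B$. In that case $P-P'\le(p_C-\pi_B)^+$.

Condition on $O_B=o$. The values with which a given member of $B$ beats $o$ form an upper half-line of probability at most $q_C$. Let $V^+$ and $V^-$ be the largest and smallest of these half-lines, and let $\Delta_B(o)=\Pr[v\in V^+\setminus V^-]$. A loss requires either two real values in $V^+\setminus V^-$, or a real value and a phantom value in $V^+$. Its conditional probability is thus at most
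$$\beta_B(o)=|B|^2\Delta_B(o)^2+|B|(n_B-|B|)\,q_C^2 .$$

This is zero when $q_C>\eta$, so assume $q_C\le\eta$. Fix any offer $o$ at or above the cutoff. The sequence $\Pr[(u_i,i)>o]$ is nonincreasing on each side of the index of $o$. Telescoping on both sides, and allowing for one block that straddles this index, gives $\sum_{B\subseteq C}\Delta_B(o)\le3q_C$.

We also have $|B|q_C\le\min\{\eta,2\mu_C\}$ and $n_Bq_C\le\eta$, and at most one block of $C$ has phantoms. Hence
$$\sum_{B\subseteq C}\beta_B(o)\le8\eta\min\{\eta,\mu_C\}.$$

With probability at least $1/2$, independently of $O_B$, no member of $B$ is live, and then $O=O_B$. It follows that
$$\mathbb E\big[\beta_B(O_B)(p_C-\pi_B)^+\big]\le2\,\mathbb E\big[\beta_B(O)(p_C-P')^+\big].$$
Put $\xi=\mathbb E[(P-P')^+]$, and note that $\mathbb E[(p_C-P')^+]\le\Psi(p_C)+\xi$. Summing over blocks gives
$$\xi\le2\epsilon+16\eta\sum_C\min\{\eta,\mu_C\}\big(\Psi(p_C)+\xi\big).$$
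The coefficient of $\xi$ on the right is at most $16\eta(\Lambda+1)\le1/2$. By Lemma 4.2, $\xi=O(\eta^2\Lambda)$.

**Step 6: Returning to $n$ items.** If $n'>n$, delete the $n'-n$ items least likely to be bought, which costs at most $(n'-n)/n$. If $n'<n$, withdraw the unused items. By (5), the result is a random pricing of $n$ items with expected loss $O(\eta^2\Lambda)$ and $O(\Lambda/\eta)$ prices in expectation. Both quantities are nonnegative. By Markov's inequality, some realization meets both bounds up to a factor of three. ∎

### 4.2 Proof of Lemma 4.2

Let $S(x)=\Pr[v\ge x]$ and $\bar S(x)=S(x)+1/n$. Optimality of $p$ limits how quickly $\bar S$ can decay.

**Claim 4.3.** *If $x\le1$ and $\Psi(x)\ge4\epsilon$, then $\bar S(x+\Psi(x)/2)\ge\epsilon^2\bar S(x)$.*

*Proof.* Put $d=\Psi(x)/2$. The claim is immediate if $\bar S(x)\le1/(n\epsilon^2)$. Otherwise, $r=\lceil\Lambda/S(x)\rceil$ satisfies $r\le1/(\epsilon\bar S(x))\le n$.

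Select the $r$ items least likely to be bought, and price them at $x$. Price every other item at $\max\{x,p_i-d\}$. Except with probability $\epsilon+r\bar S(x+d)$, the largest selected value lies in $[x,x+d)$ and the original choice is not a selected item.

On this event some item sells, at a price of at least $x$. If moreover $P\ge x+d$, the original choice receives the full discount $d$ and still maximizes utility. So the payment is at least
$$\max\{x,P-d\}\ge P+(x-P)^+-d.$$
The new revenue is therefore at least $\mathbb E[P]+d-\epsilon-r\bar S(x+d)$. Optimality forces $r\bar S(x+d)\ge d-\epsilon\ge\epsilon$, which proves the claim. ∎

Classes that are not plentiful, or that have $\Psi(p_C)<4\epsilon$, contribute $O(\eta\Lambda)$ to the sum in Lemma 4.2. Consider the other classes on one side, and put $x_C=p_C+\theta_0\le1$. It suffices to show that $\sum_C\Psi(x_C)=O(\Lambda)$.

Take the smallest remaining $x=x_C$, remove all classes with $x_{C'}\in[x,x+\Psi(x)/2)$, and repeat. The last item $i$ of a removed class satisfies
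$$\max\{1/n,\ S(x+\Psi(x)/2)\}\le q_i\le S(x).$$
By Claim 4.3, $q_i\in[\epsilon^2S(x)/2,\,S(x)]$. So each round removes $O(\Lambda)$ classes, each with $\Psi(x_{C'})\le\frac32\Psi(x)$. The intervals used in different rounds are disjoint subsets of $[0,3/2]$, so the numbers $\Psi(x)$ sum to at most $3$. ∎

## A $\delta^{2/3}$ Lower Bound for Robust Pricing

**Theorem A.1.** $\liminf_{\delta\to0}L(\delta)/\delta^{2/3}\ge2^{1/3}$.

**The hard instance.** Let $n=\lceil1/\delta\rceil$ and $g(y)=(3y-y^3)/2$. Draw a Poisson process on $(0,1]$ with intensity $2/y$. Item $i$ has value $g(i/n)$ if the cell $((i-1)/n,i/n]$ contains a point, and value zero otherwise. The values are independent, and the prices $g(i/n)$ extract the full welfare.

The largest point $Y$ has density $2y$. The two largest points $Y>Y'$ have joint density $4y'/y$.

*Proof of Theorem A.1.* Fix any $p$. Let $c_i=\lfloor(g(i/n)-p_i)^+/\delta\rfloor$, and set $c(y)=c_i$ on cell $i$. Let $i\ge i'$ be the cells of $Y$ and $Y'$.

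Since $U\ge\delta c_i$, the best option costs at most $g(i/n)-\delta c_i$. Suppose also that $i'<i$ and $c_{i'}\ge c_i$. Then the best option other than $i$ has utility at least $\delta c_i>u_i-\delta$. It is therefore acceptable, and it costs at most $g(i'/n)-\delta c_i$. As $0\le g'\le3/2$, the expected loss is at least $\mathcal L-3\delta/2$, where
$$\mathcal L=\delta\int_0^12y\,c(y)\,dy+\iint_{y'<y}\frac{4y'}y\big(g(y)-g(y')\big)\,\mathbf 1[c(y')\ge c(y)]\,dy'\,dy .$$

We may assume $\mathcal L\le2\delta^{2/3}$. Fix disjoint closed intervals $Q_1<\dots<Q_M$ of positive length in $(0,1)$. The asymptotics below are for $\delta\to0$ with these intervals fixed, and are uniform in $p$.

**The discounts are nearly monotone.** The pairs $(y',y)\in Q_a\times Q_{a+1}$ with $c(y')\ge c(y)$ have measure $O(\delta^{2/3})$. Let $\tau_0=0$, and let $\tau_a$ be the least integer with
$$|\{y\in Q_a:c(y)\ge\tau_a\}|\le\delta^{1/3}.$$
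By minimality, $c\ge\tau_a-1$ on a subset of $Q_a$ of measure greater than $\delta^{1/3}$. Hence $|\{y\in Q_{a+1}:c(y)<\tau_a\}|=O(\delta^{1/3})$.

So $\tau_{a-1}\le c<\tau_a$ on all but an $o(1)$ fraction of $Q_a$. In particular, $k_a:=\tau_a-\tau_{a-1}\ge1$.

**Bounding the two terms.** Put
$$A_a=\sum_{b>a}\int_{Q_b}2y\,dy,\qquad B_a=\frac{\min Q_a}{\max Q_a}\big(1-(\max Q_a)^2\big).$$
The first term of $\mathcal L$ is at least $(1-o(1))\,\delta\sum_ak_aA_a$.

On $Q_a\times Q_a$, the kernel of the second term is at least $6B_a(y-y')$. Over any set of measure $s$ we have $\iint_{y'<y}(y-y')\ge s^3/6$. Apply this to the $k_a$ level sets of $c$ in $Q_a$, and use convexity and then the AM–GM inequality:
$$\mathcal L\ge(1-o(1))\sum_a\Big(\delta k_aA_a+\frac{B_a|Q_a|^3}{k_a^2}\Big)\ge(1-o(1))\,\frac{3\delta^{2/3}}{2^{2/3}}\sum_aA_a^{2/3}B_a^{1/3}|Q_a| .$$
As the intervals become short and their total length tends to one, the last sum tends to $\int_0^1(1-y^2)\,dy=2/3$. This gives the constant $2^{1/3}$. ∎

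## B Lower Bounds for Rounded Values and Few Prices

**The hard instance.** Let $n$ be a large power of two. Each item is independently *active* with probability $1/n$, and has value zero otherwise. In $D$, an active item $i$ has value uniform on $[(i-1)/n,i/n)$. In its rounding $\tilde D$, that value is $(i-1)/n$.

For either instance, let $\mathrm{Gap}(p)=\mathbb E[\max_iv_i]-\mathsf{Rev}(p)$. Let $\Delta(p)$ be the same quantity conditioned on exactly one item being active. Then
$$\Delta(p)\le e\cdot\mathrm{Gap}(p),\qquad\Delta_D(p)\le\Delta_{\tilde D}(p)+1/n. \tag{6}$$
In $\tilde D$, the prices $(i-1)/n$ have gap zero.

**Lemma B.1.** *There is an absolute constant $c_0>0$ such that the following holds for every fixed $c>0$ and all large $n$. Suppose the instance is $D$, or it is $\tilde D$ and $p$ has at most $n/128$ distinct entries. If $\Delta(p)\le cn^{-2/3}$, then $\mathrm{Gap}(p)\ge c_0c^{-2}n^{-2/3}$.*

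*Proof.* Let $s=64cn^{-2/3}$ and $\rho=1/(4n)$. Let $M$ be the power of two in $[16s/\rho,32s/\rho)$, so that $M=\Theta(cn^{1/3})$. For large $n$, we have $16\le M\le n$ and $s\le1/M$.

Split the items into $M$ equal consecutive groups. Let $X_a$ be the utility of a uniformly random item of group $a$ when that item is active. Call the group *diffuse* if $\Pr[X_a\in Q]\le1/4$ for every interval $Q\subseteq[0,s]$ of length at most $\rho$.

In $D$, every group is diffuse. In $\tilde D$, let $k_a$ count the distinct prices in $[(a-2)/M,a/M)$. Only these prices can give an item of group $a$ a utility in $Q$, and each does so for at most one item. Thus $\Pr[X_a\in Q]\le k_aM/n$. Since $\sum_ak_a\le n/64$, at most $M/16$ groups are not diffuse.

Write $\Delta(p)$ as the average of its conditional versions $\Delta_a$ over the groups. At most $M/16$ groups have $\Delta_a>16cn^{-2/3}$. So, among the $M/4$ even indices $a>M/2$, at least $M/8$ are diffuse and satisfy $\Delta_a\le16cn^{-2/3}$. In these groups, a sole active item with utility outside $[0,s]$ leaves a gap of at least $s$. Hence $\Pr[X_a\in[0,s]]\ge3/4$.

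For each such group, let $z_a$ be the least multiple of $\rho$ with $\Pr[X_a\in[0,s],\,X_a<z_a]\ge1/4$. By diffuseness this probability is at most $1/2$, so $\Pr[z_a\le X_a\le s]\ge1/4$. The $z_a$ take at most $s/\rho\le M/16$ values. Therefore at least $M/16$ pairs $a<b$ have $z_a=z_b$.

Fix such a pair. With probability at least $1/(eM^2)$, exactly two items are active, one in each group. Given this, the item of group $a$ has strictly higher utility with probability at least $1/16$. The gap is then at least $1/M$, because $b\ge a+2$. These events are disjoint for different pairs, so $\mathrm{Gap}(p)\ge1/(256eM^2)$. ∎

*Proof of the lower bounds in Theorems 1.2 and 1.3.* By (6) and the lemma with $c=1$, every pricing covered by the lemma has gap $\Omega(n^{-2/3})$. For $\tilde D$, with $n$ the least power of two that is at least $128k$, this proves Theorem 1.3. For $D$, it gives
$$\mathsf{Rev}^*_D\le\mathsf{Rev}^*_{\tilde D}+1/n-\Omega(n^{-2/3}).$$

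Next, by Theorem 3.1 and Section 2.2, the optimal gap in $D$ is at most $2n^{-2/3}$ for large $n$. Fix $c$ with $c_0c^{-2}\ge3$. If $p$ loses at most $(c/4)n^{-2/3}$ on $\tilde D$, then (6) gives $\Delta_D(p)\le cn^{-2/3}$. By the lemma, $p$ then loses at least $n^{-2/3}$ on $D$.

This proves Theorem 1.2 for $\delta=1/n$. For general $\delta$, choose $n$ with $n\delta\in(1/2,1]$, and multiply all values by $n\delta$. ∎

## C $k^{-2}$ Lower Bound for I.I.D. Items

**Theorem C.1.** *For all large $k$, there are $n=100k$ i.i.d. items on which every pricing with at most $k$ distinct prices loses $\Omega(k^{-2})$.*

We use values in $[0,4]$, which can be rescaled to $[0,1]$.

**The hard instance.** The base distribution $G$ of [TW25] has mass $1/(2n)$ at $1$, mass $1/n$ at $1/2$, and its remaining mass at zero. Choose a small constant $\beta>0$, and then a sufficiently small constant $\sigma\in(0,0.005)$. Move mass $2\beta/n$ from zero to the density
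$$f(x)=\frac{2\beta}{n\sigma}\Big(1-\frac{x-1/2}\sigma\Big)\mathbf 1_{[1/2,\,1/2+\sigma]}(x)+\frac{6\beta}n(x-3)(4-x)\,\mathbf 1_{[3,4]}(x).$$
Let $F$ be the resulting distribution function. For large $n$, we have $F(0)^n\ge0.1$. Implicit constants below may depend on $\beta$ and $\sigma$.

Let $p$ be optimal among pricings with at most $k$ distinct prices. We may assume that its entries lie in $[1/2,4]$. Indeed, no value lies in $(0,1/2)$, so raising lower prices to $1/2$ never reduces the payment.

**Claim C.2.** *At least $0.01n$ items have price $1/2$, and at least $0.02n$ items have prices in $(0.51,1]$.*

*Proof.* The revenue of any pricing differs from its revenue under $G$ by at most $8\beta$. Under $G$, price a fraction $q$ of the items at $1/2$ and the rest at $1$. As computed in [TW25], the revenue tends to
$$\tfrac12\big(1-e^{-1/2-q}\big)+\tfrac12\big(e^{-q/2}-e^{-1/2}\big).$$
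At $q=\ln4-1$, this exceeds $0.4028$. So $p$ earns at least $0.402$ under $G$.

Let $a$ and $a'$ be the two fractions in the claim. Under $G$, a sale requires either some value equal to $1$, or an item with value and price $1/2$. The revenue is thus at most $0.394+a/2$.

Also, some value is nonzero with probability at most $0.777$, and a payment above $0.51$ has probability at most $a'/2$. The revenue is thus at most $0.51\cdot0.777+a'/4$. The claim follows from these two bounds. ∎

**Decomposing the revenue.** Let $\mathcal M$ be the set of items priced in $(0.505,1]$. We vary only their discounts $d_i=1-p_i\in[0,0.495)$. Let $A$ be the event that some item of $\mathcal M$ has value at least $3$. Let $R$ be the contribution of $A$ to the revenue.

Put $T(x)=\int_{\max\{3,x\}}^\infty f$. As a function of one coordinate $d_i$,
$$R=\text{const}+\mathbb E\big[(1-d_i-\pi)\,T(1-d_i+\theta)\big],$$
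where $\theta$ and $\pi$ are the utility and price of the best option other than $i$.

The derivative of the integrand lies in $[-7\beta/n,2\beta/n]$. It equals $-\beta/n$ when $\theta\le2$, which has probability at least $1-\beta$. Ties at utilities above $2$ have probability zero, so $R$ is continuously differentiable. Moreover,
$$-\frac{7\beta}n\le\frac{\partial R}{\partial d_i}\le-\frac\beta{2n},\qquad\text{and }\frac{\partial R}{\partial d_i}\text{ is }O(1/n)\text{-Lipschitz in }d_i. \tag{7}$$

Outside $A$, an item of $\mathcal M$ is affordable only at value $1$. Let $E$ be the event that $A$ fails and some item of $\mathcal M$ has value $1$. On $E$, let $d^*$ be the largest discount among these items. Now let $(\theta,\pi)$ describe the best option outside $\mathcal M$. Then
$$\mathsf{Rev}=\text{const}+R+\mathbb E[\Gamma(d^*)\mathbf 1_E],\qquad\Gamma(d)=\mathbb E\big[(1-d-\pi)\mathbf 1[\theta\le d]\big].$$
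Here we use that $\theta$ has no atom in $(0,0.495)$, and that ties at zero almost surely go to $\mathcal M$.

On $[0,0.495)$,
$$\Gamma'(d)=\prod_{i\notin\mathcal M}F(p_i+d)\cdot\Big(-1+\sum_{i\notin\mathcal M}(1-d-p_i)\frac{f(p_i+d)}{F(p_i+d)}\Big).$$
Each argument $p_i+d$ stays within $[1/2,1)$ or within $(1,\infty)$. On these ranges, $f$ is $O(1/n)$ and is $O(1/n)$-Lipschitz. So $\Gamma'$ is $O(1)$-Lipschitz.

For $d\le\sigma/2$, Claim C.2 shows that the items priced at $1/2$ contribute at least $0.004\beta/\sigma$ to the sum. The other items together contribute at least $-1$. For small $\sigma$, this gives
$$\Gamma'(d)\ge10^{-4}\beta/\sigma\qquad\text{for }0\le d\le\sigma/2. \tag{8}$$

Partition $\mathcal M$ into groups of equal price, where group $j$ has $\mu_jn$ items and discount $d_j$. Let $w_j=\Pr[E,\,d^*=d_j]$. A union bound gives $w_j\le\mu_j/2$. Considering outcomes with only one nonzero value gives $w_j\ge\mu_j/20$.

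**Claim C.3.** *Every group has $d_j>\sigma/2$ and $\Gamma'(d_j)\ge\beta$.*

*Proof.* Moving a whole group does not increase the number of prices. By (7), the derivative of the revenue along this move is $w_j\Gamma'(d_j)-\gamma_j$, for some $\gamma_j\in[\beta\mu_j/2,\,7\beta\mu_j]$. If $d_j\le\sigma/2$, then (8) makes the derivative positive for small $\sigma$, which contradicts optimality. So $d_j$ is an interior point and the derivative vanishes. Hence $\Gamma'(d_j)=\gamma_j/w_j\ge\beta$. ∎

*Proof of Theorem C.1.* We *split* every group that has at least two items and $d_j<0.49$. By Claim C.2, these groups satisfy $\sum_j\mu_j\ge0.02-k/n=0.01$.

Choose a constant $\lambda\le\sigma/2$ so small that $\Gamma'\ge\beta/2$ within distance $\lambda$ of every split $d_j$. For each item in a split group $j$, independently add a uniformly random sign times $h_j=\lambda\mu_j$ to its discount. Applying (7) one coordinate at a time, $R$ falls in expectation by at most $O(\sum_j\mu_jh_j^2)$.

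Now fix values in $E$ with $d^*=d_j$. Among the items with value $1$, let $d'$ be the largest new discount in group $j$, and let $d''$ be the largest in all of $\mathcal M$. If $d''>d'$, then $d''$ comes from a group $l$ with $d_l<d_j$, and at least one of $j$ and $l$ is split. The interval $[d',d'']$ lies within $\lambda$ of both $d_j$ and $d_l$, so $\Gamma$ increases on it. In every case, $\Gamma(d'')\ge\Gamma(d')$.

If group $j$ is not split, then $d'=d_j$. If it is split, then $d'=d_j\pm h_j$, and the plus sign has probability at least $1/2$. This probability is at least $3/4$ on the event $E_j$ that two members of the group have value $1$ and all other values are zero. Averaging over the signs,
$$\mathbb E[\Gamma(d')]-\Gamma(d_j)\ge\tfrac14\beta h_j\mathbf 1_{E_j}-O(h_j^2).$$

We have $\Pr[E_j]\ge0.1\binom{\mu_jn}2(2n)^{-2}\ge\mu_j^2/160$. The expected gain in revenue is therefore at least
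$$\sum_{j\text{ split}}\Big(\frac{\beta\mu_j^2h_j}{640}-O(\mu_jh_j^2)\Big)=\Big(\frac{\beta\lambda}{640}-O(\lambda^2)\Big)\sum_{j\text{ split}}\mu_j^3 .$$
The coefficient is a positive constant once $\lambda$ is small enough. There are at most $k$ groups, so convexity gives $\sum_j\mu_j^3\ge10^{-6}k^{-2}$. Hence some pricing beats the best $k$-price pricing by $\Omega(k^{-2})$. ∎
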